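# Replicable Medians Beyond the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Impagliazzo, Lei, Pitassi and Sorrell showed that an algorithm can be made replicable whenever its correct answers form an interval: take a replicable median of its outputs. We ask what can take the place of intervals, and answer the question for every intersection-closed family of sets on a countable domain. Replicable medians exist exactly when the family admits a cutting-plane method that stops after a bounded number $d$ of cuts. In that case $2^{O(d)}$ samples suffice and $\Omega(\log^* d)$ are necessary, regardless of the domain size or the VC dimension. The same condition characterizes differentially private interior points.

Our main tool is a rule that selects a point from every convex set and changes its choice fewer than $2^{d+1}$ times along any chain of sets. This bound is optimal up to a factor of about two. As an application, we show that a proper online learner with a finite mistake bound yields replicable and private learners for an arbitrary zero-one loss.

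## 1 Introduction

An experiment replicates if repeating it on new data leads to the same conclusion. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] turned this requirement into a property of algorithms. They called it reproducibility, and we use the name that has since become standard.

**Definition 1.1 (Replicability).** An algorithm $\mathcal A$ on $n$ samples is *$\rho$-replicable* if, for every distribution $D$,
$$\Pr_{\vec s,\vec s\,'\sim D^n,\;r}\big[\mathcal A(\vec s;r)=\mathcal A(\vec s\,';r)\big]\ge 1-\rho .$$

Among the algorithms of [ILPS22], the approximate median has a special role. Suppose the correct answers to a problem form an interval, and some algorithm lands in that interval noticeably more than half the time. A replicable median of its outputs is then both replicable and correct. The transformation never inspects the algorithm and never has to test an answer.

Correct answers often form a subspace, a subtree, or a set of consistent hypotheses instead. This leads to our question.

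> *Which families of sets, besides intervals, have a replicable median?*

We pose it for all families closed under intersection, using the language of abstract convexity [vdV93].

**Definition 1.2 (Centers and Interior Points).** A *convexity space* is a nonempty countable set $\mathcal X$ with a family of subsets, called *convex*, that contains $\emptyset$ and $\mathcal X$ and is closed under arbitrary intersections. We write $\operatorname{conv}(S)$ for the smallest convex set containing $S$. For a distribution $D$ on $\mathcal X$, a point $y$ is

- an *interior point* of $D$ if $y\in\operatorname{conv}(\operatorname{supp}D)$;
- an *$\alpha$-center* of $D$, for $\alpha\in(0,1]$, if $y$ lies in every convex $C$ with $D(C)>1-\alpha$.

Every center is an interior point. For intervals, a $(1/2-\tau)$-center is exactly a $\tau$-approximate median. Without replicability, finding an interior point takes one sample. The whole sample complexity of that problem is therefore the price of replicability.

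The answer to our question comes from optimization. A cutting-plane method names a point and is given a convex set that omits this point and contains a hidden target. It stops when no such cut exists. The following parameter counts the cuts that an adversary can force.

**Definition 1.3 (Rank and Cutting Number).** A convex set $V$ has $\operatorname{rk}(V)\ge0$ if it is nonempty. It has $\operatorname{rk}(V)\ge k+1$ if, for every $y\in\mathcal X$, some convex $U\subseteq V\setminus\{y\}$ has $\operatorname{rk}(U)\ge k$. The *cutting number* of the space is $\operatorname{rk}(\mathcal X)\in\{0,1,\dots,\infty\}$.

Rank is monotone under inclusion. Some examples follow.

**Intervals and trees.** The intervals of a line with $2^d$ points have cutting number $d$, attained by binary search. The subtrees of a finite tree have cutting number one less than its tree-depth.

**Subspaces.** The affine subspaces of $\mathbb Q^d$ have cutting number $d$, although the domain is infinite.

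**No uniform convergence.** Let $\mathcal X=\{\star\}\cup(\mathbb N\times\{0,1\})$. Generate the convex sets from the singletons and the sets $\{\star\}\cup\operatorname{graph}(f)$, for $f:\mathbb N\to\{0,1\}$. Querying $\star$ shows that the cutting number is $1$. Every family that generates this space must contain the sets $\{\star\}\cup\operatorname{graph}(f)$, and so has infinite VC dimension. Thus an algorithm for general spaces cannot work by estimating the masses of all generating sets.

### 1.1 Our Main Results

#### 1.1.1 A Characterization

**Theorem 1.4.** For every convexity space, the following are equivalent.

1. The cutting number is finite.
2. There is an $\alpha>0$ such that, for all $\rho,\delta>0$, some $\rho$-replicable algorithm finds an $\alpha$-center of every distribution with probability at least $1-\delta$.
3. Some $1/10$-replicable algorithm finds an interior point of every distribution with probability at least $9/10$.
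4. For some $n$, a $(1/5,\,1/(50n^2))$-differentially private algorithm maps every $\vec s\in\mathcal X^n$ into $\operatorname{conv}(\vec s)$ with probability at least $9/10$.

Item 2 implies item 3 directly. The other implications are Theorems 3.1, 3.5 and 5.1. Their bounds do not involve $|\mathcal X|$. Consequently, a class of finite spaces has bounded sample complexity exactly when it has bounded cutting number.

#### 1.1.2 Upper Bounds

Throughout this subsection the cutting number is at most $d$, where $1\le d<\infty$.

**1. Stable Selection.** A *selection rule* picks a point $\pi(V)\in V$ from each nonempty convex set. It *switches* at step $i$ of a chain $V_1\subseteq\dots\subseteq V_m$ if $\pi(V_i)\ne\pi(V_{i+1})$.

**Theorem 1.5 (Theorems 2.1 and 2.4, Restated).** Some selection rule switches at most $2^{d+1}-2$ times along every chain. In some spaces, every rule switches at least $2^d-2$ times along some chain.

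An optimal cutting-plane method has a convex set of best queries for $V$, which we call the core of $V$. Among sets of equal rank, passing to the core reverses inclusion. We take cores repeatedly until the set stops changing, and record the ranks that occur. Nested sets with the same record end at the same set.

**2. Approximate Centers.** Every distribution has a $1/(d+1)$-center (Lemma 3.2). We find centers replicably, with a parameter arbitrarily close to the best that the space guarantees.

**Theorem 1.6 (Theorem 3.1, Restated).** Suppose every distribution has an $\alpha$-center, and let $0<\tau<\alpha$. There is a $\rho$-replicable algorithm that finds an $(\alpha-\tau)$-center with probability $1-\delta$ from
$$O\!\left(\frac{4^d}{\tau^2\rho^2}\Big(d+\log\frac1{\rho\delta}\Big)\right)$$
samples.

The depth regions of a sample form a chain. We apply the selection rule to the region at a randomly chosen depth. Concentration of measure on $\mathcal X^n$ then does the job usually done by uniform convergence.

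**3. Black-Box Replicability and Learning.** Section 4 extends the median transformation of [ILPS22] to every space of finite cutting number. It also constructs replicable weak $\epsilon$-nets and proves the following.

**Theorem 1.7 (Theorem 4.3, Restated).** Let $\mathcal H$ be a countable hypothesis class with any zero-one loss. Suppose $\mathcal H$ has a deterministic proper online learner with mistake bound $d$. Then, in the realizable setting, $\mathcal H$ has a $\rho$-replicable proper learner with error $\epsilon$, failure probability $\delta$, and sample complexity $2^{O(d)}\log(2/\rho\delta)/(\epsilon\rho^2)$. It also has a private proper learner.

This covers, for example, adversarially robust losses, set-valued labels, and classes of list predictors.

#### 1.1.3 The Price of Replicability

**Theorem 1.8 (Theorem 5.1, Restated).** In every space of cutting number $d$, finding an interior point replicably or privately requires $\Omega(\log^*d)$ samples.

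On the line, $\operatorname{poly}(\log^*d)$ samples suffice [CLNSS23, BGH+23]. So no lower bound that holds for all spaces can be more than polynomially larger. The dependence on $\tau$ and $\rho$ in Theorem 1.6 is optimal up to the logarithm, because finding centers in a two-point space solves the coin problem [ILPS22, Section 7].

**Related Work.** Private interior points were introduced on the line by Bun, Nissim, Stemmer and Vadhan [BNSV15], and studied for Euclidean convexity in [BMNS19, KSS20]. General reductions between privacy and replicability appear in [BGH+23]. It is classical that centers yield cutting-plane methods [Lev65]. Our upper bound goes in the other direction.

The closest analogue of Theorem 1.4 is the equivalence of private and online learnability for binary classification [ALMM19, BLM20]. If the convex sets are generated by a class of finite Littlestone dimension, one can privately approximate the masses of all generators [BoLM20] and take a center of the result. Our third example shows that this route does not reach all spaces of finite cutting number. Beyond binary classification, online learnability does not in general imply private learnability: it fails for improper list learners [HMST25]. Properness therefore cannot simply be dropped from Theorem 1.7.

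Several ingredients have precedents. The cutting number is the mistake bound for proper equivalence queries [Ang88], and is a special case of the set Littlestone dimension [RST24]. The core corresponds to the prediction of Littlestone's standard optimal algorithm [Lit88]. Sets that equal their own core resemble the irreducible classes of Ghazi, Golowich, Kumar and Manurangsi [GGKM21], who also scan nested classes until a dimension stabilizes. Their argument uses the fact that a hypothesis which rejects one label accepts the other. Complements of convex sets need not be convex, and the iterated core is our substitute for that fact. Our lower bound decodes a depth from the output, as in [BNSV15, FHMST24], and uses the Ramsey method of [ALMM19].

**Open Questions and Future Work.** We do not know whether $\operatorname{poly}(d)$ samples always suffice. Some polynomial dependence is necessary (Remark 5.5), and Theorem 2.4 shows that a better worst-case selection rule cannot provide it. Our algorithms are not computationally efficient in general, and on the line they use far more samples than specialized ones. It would also be interesting to extend Theorem 1.7 to randomized online learners with sublinear regret.

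## 2 Stable Selection

In Sections 2 and 3 the cutting number is at most $d$, where $1\le d<\infty$. We put $L=2^{d+1}$.

**Theorem 2.1 (Stable Selection).** There are a selection rule $\pi$ and a map $\operatorname{sig}$ on nonempty convex sets, taking at most $L-1$ values, with the following property. If $U\subseteq W\subseteq V$ are nonempty convex sets and $\operatorname{sig}(U)=\operatorname{sig}(V)$, then
$$\operatorname{sig}(W)=\operatorname{sig}(V)\qquad\text{and}\qquad \pi(U)=\pi(W)=\pi(V).$$
In particular, $\operatorname{sig}$ and $\pi$ each change at most $L-2$ times along any chain.

### 2.1 Cores and Signatures

**Definition 2.2 (Core).** For a nonempty convex set $V$, let
$$\operatorname{core}(V)=\bigcap\{U \text{ convex}: U\subseteq V,\ \operatorname{rk}(U)=\operatorname{rk}(V)\}.$$

For example, an interval of $m$ points, with $2^k\le m<2^{k+1}$, has rank $k$. Its core consists of its middle $2^{k+1}-m$ points. Within this range, a shorter interval has a larger core.

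**Lemma 2.3 (Properties of the Core).** Let $V$ be nonempty and convex.

1. $\operatorname{core}(V)$ is a nonempty convex subset of $V$.
2. If $U\subseteq V$ is convex and $\operatorname{rk}(U)=\operatorname{rk}(V)$, then $\operatorname{core}(V)\subseteq\operatorname{core}(U)$.
3. If $\operatorname{core}(V)$ has the same rank as $V$, then $\operatorname{core}(V)$ is its own core.

*Proof.* Let $k=\operatorname{rk}(V)$. Since $\operatorname{rk}(V)<k+1$, some point $y$ belongs to every convex subset of $V$ of rank $k$. This proves item 1. In item 2, every set in the intersection defining $\operatorname{core}(U)$ also occurs in the one defining $\operatorname{core}(V)$. For item 3, apply item 2 with $U=\operatorname{core}(V)$. The reverse inclusion is item 1. ∎

*Proof of Theorem 2.1.*

**Construction:** Let $V^{(0)}=V$ and $V^{(i+1)}=\operatorname{core}(V^{(i)})$. The ranks of these sets are nonincreasing and lie in $\{0,\dots,d\}$. Hence $\operatorname{rk}(V^{(i+1)})=\operatorname{rk}(V^{(i)})$ for a first index $i\le d$. By Lemma 2.3(3), the sets are constant from $V^{(i+1)}$ onward. In particular $V^*:=V^{(d+1)}$ is its own core.

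Let $\pi(V)$ be the first point of $V^*$ in a fixed enumeration of $\mathcal X$. Define the *signature*
$$\operatorname{sig}(V)=\big(\operatorname{rk}(V^{(0)}),\operatorname{rk}(V^{(1)}),\dots\big).$$
This sequence decreases strictly and then stays constant, so it is determined by its set of values. That set is a nonempty subset of $\{0,\dots,d\}$, which leaves at most $L-1$ signatures.

**Stability:** Suppose $U\subseteq W\subseteq V$ and $\operatorname{sig}(U)=\operatorname{sig}(V)$. We claim that
$$U^{(i)}\subseteq W^{(i)}\subseteq V^{(i)}\ \text{ for even }i,\qquad V^{(i)}\subseteq W^{(i)}\subseteq U^{(i)}\ \text{ for odd }i .$$
This holds for $i=0$. If it holds for $i$, the two outer sets have equal rank, and by monotonicity the middle set has that rank too. Lemma 2.3(2) then reverses both inclusions, giving the claim for $i+1$. The induction also shows that $\operatorname{sig}(W)=\operatorname{sig}(V)$.

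So $U^*,W^*,V^*$ are nested and have equal rank. If $P$ is the largest and $Q$ the smallest of them, then $P=\operatorname{core}(P)\subseteq Q$. The three sets therefore coincide, and so do the selected points.

**Number of changes:** Along a chain, each signature occupies one consecutive block, and $\pi$ is constant on that block. There are at most $L-1$ blocks. ∎

### 2.2 Exponentially Many Switches Are Necessary

**Theorem 2.4 (Selection Lower Bound).** For every $d\ge2$ there is a finite space of cutting number at most $d$ in which every selection rule switches at least $2^d-2$ times along some chain.

*Proof.* Put $T=2^d-1$. By [Erd59], there are finite graphs $G$ of girth greater than $2T$ and arbitrarily large chromatic number. We take the chromatic number sufficiently large in terms of $T$, and orient $G$ acyclically.

**The space:** Let $\mathcal X$ be the vertex set of $G$. The convex sets are $\emptyset$, $\mathcal X$, and the vertex sets of undirected paths with at most $T$ vertices. By the girth assumption, these paths are induced, and any two of them meet in a subpath or not at all. So this is a convexity space. Each path has rank at most $\lfloor\log_2T\rfloor=d-1$, and hence $\operatorname{rk}(\mathcal X)\le d$.

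Fix a selection rule $\pi$. For a convex path $P$, let $c(P)\in\{0,\dots,T-1\}$ be the largest number of switches along a chain whose largest set is $P$. If $P\subseteq P'$, then $c(P)\le c(P')$, and equality forces $\pi(P)=\pi(P')$. Color each directed path $v_1\cdots v_T$ by the vector
$$\big(c(v_1),\,c(v_1v_2),\,\dots,\,c(v_1\cdots v_T)\big).$$

**A homogeneous path:** We claim that some directed path $v_1\cdots v_{2T}$ has the same color on all $T+1$ of its windows of $T$ consecutive vertices. Suppose not. Label each directed $T$-vertex path $P$ by its color, together with the largest $k\le T$ such that $P$ is the first of $k$ consecutive windows of that color in some directed path. Consecutive windows then always have different labels.

We now use the arc-coloring argument of [HE72]. Suppose the directed $m$-vertex paths, $m\ge2$, carry $q$ labels so that consecutive windows differ. Label each directed $(m-1)$-vertex path by the set of labels of its one-vertex forward extensions. If $Q,Q'$ are the two windows of an $m$-vertex path $P$, the label of $P$ belongs to the set for $Q$ but not to the set for $Q'$. So consecutive windows again differ, and at most $2^q$ labels are used.

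Descending to $m=1$ gives a proper coloring of $G$ with a number of colors bounded in terms of $T$. This contradicts the choice of $G$.

**Counting switches:** Let $(c_1,\dots,c_T)$ be the common color. Suppose $c_m=c_{m+1}$ for some $m<T$. Then, for $1\le i\le m$,
$$\pi(v_i\cdots v_{i+m-1})=\pi(v_i\cdots v_{i+m})=\pi(v_{i+1}\cdots v_{i+m}).$$
So $\pi$ selects the same point from the disjoint paths $v_1\cdots v_m$ and $v_{m+1}\cdots v_{2m}$, which is impossible. Hence $c_1<\dots<c_T$, and $c_T\ge T-1$. ∎

## 3 Approximate Centers

### 3.1 Replicable Center Algorithm

For a sample $\vec s\in\mathcal X^n$ and an integer $j\ge0$, define the *depth region*
$$V_j(\vec s)=\bigcap\{C\text{ convex}:\text{at most $j$ entries of $\vec s$ lie outside }C\}.$$
These sets form a decreasing chain starting at $V_0(\vec s)=\operatorname{conv}(\vec s)$. If $j<\alpha n$, then $V_j(\vec s)$ contains every $\alpha$-center of the empirical distribution of $\vec s$.

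Given a margin $\ell$, call level $j$ *safe* for $\vec s$ if
$$\operatorname{sig}(V_{j-\ell}(\vec s))=\operatorname{sig}(V_{j+\ell}(\vec s)).$$

> **Algorithm 1.** $\mathtt{rCenter}(\vec s;r)$
>
> Input: a sample $\vec s$ of size $n$.
> Parameters: depth $\alpha$, tolerance $\tau$, number of levels $m\ge L$.
>
> 1. Set $\ell=\lfloor\tau n/(8m)\rfloor$ and $j_i=\lceil(\alpha-\tau/2)n\rceil+(2i-1)\ell$ for $i\in[m]$.
> 2. Use $r$ to draw $i\in[m]$ uniformly.
> 3. While $j_i$ is not safe for $\vec s$, advance $i$ cyclically.
> 4. Return $\pi(V_{j_i}(\vec s))$.

**Theorem 3.1 (Replicable Center).** Suppose every distribution has an $\alpha$-center. Let $0<\tau<\alpha$ and $\rho,\delta\in(0,1)$.

1. Take $m=\lceil4L/\rho\rceil$ and $n=\lceil512\,m^2\tau^{-2}\ln(12m/\rho\delta)\rceil$. Then $\mathtt{rCenter}$ is $\rho$-replicable and returns an $(\alpha-\tau)$-center with probability at least $1-\delta$.
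2. Take $m=L$ and $n=\lceil512\,L^2\tau^{-2}\ln(4L/\delta)\rceil$, and always start at $i=1$. Then every distribution has a list of at most $L$ of its $(\alpha-\tau)$-centers that contains the output with probability at least $1-\delta$.

Item 2 is list replicability in the sense of [CMY23, DPVV23]. We first show that the hypothesis of the theorem always holds with $\alpha=1/(d+1)$.

**Lemma 3.2 (Existence of Centers).** Every distribution $D$ has a $1/(d+1)$-center.

*Proof.* Otherwise every $y$ is omitted by a convex set $C_y$ with $D(C_y)>1-1/(d+1)$. We show by induction on $k$ that every nonempty convex $V$ with $D(V)\ge k/(d+1)$ has rank at least $k$. The case $k=0$ is immediate. If $D(V)\ge(k+1)/(d+1)$, then for every $y$ the set $V\cap C_y$ omits $y$ and has mass greater than $k/(d+1)$. It is therefore nonempty and has rank at least $k$. Taking $V=\mathcal X$ gives rank at least $d+1$, a contradiction. ∎

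In the next two lemmas, $\ell\le j$ and $j+\ell<\alpha n$, so all the regions involved are nonempty. Distances between samples are Hamming distances.

**Lemma 3.3 (Safe Levels Are Stable).** If $j$ is safe for $\vec s$, and $\vec s\,'$ is within distance $\ell$ of $\vec s$, then $\pi(V_j(\vec s\,'))=\pi(V_j(\vec s))$.

*Proof.* The number of entries outside any set differs by at most $\ell$ between the two samples. Hence
$$V_{j+\ell}(\vec s)\subseteq V_j(\vec s\,')\subseteq V_{j-\ell}(\vec s).$$
The same inclusions hold with $V_j(\vec s)$ in the middle. Apply Theorem 2.1 to both. ∎

**Lemma 3.4 (Canonical Output).** Let $\eta=e^{-\ell^2/(2n)}$. For every $D$ and $j$ there is a point $y_j$ such that
$$\Pr_{\vec s\sim D^n}\big[j\text{ is safe for }\vec s\ \text{ and }\ \pi(V_j(\vec s))\ne y_j\big]\le3\eta .$$

*Proof.* Suppose two nonempty sets $A,B\subseteq\mathcal X^n$ are at distance more than $\ell$. The distance to $A$ is a $1$-Lipschitz function that vanishes on $A$ and exceeds $\ell$ on $B$. On one of the two sets it deviates from its mean by at least $\ell/2$, in a fixed direction. By McDiarmid's inequality [McD89], that set has probability at most $e^{-2(\ell/2)^2/n}=\eta$.

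Let $A_y$ be the set of samples for which $j$ is safe and $\pi(V_j(\vec s))=y$. By Lemma 3.3, these sets are pairwise at distance more than $\ell$.

If some $A_y$ has probability greater than $\eta$, the union of the others has probability at most $\eta$, and we take $y_j=y$. Otherwise each $A_y$ has probability at most $\eta$. If their total exceeded $3\eta$, some finite union of them would have probability in $(\eta,2\eta]$, and the rest would have probability greater than $\eta$. This is impossible, so any $y_j$ works. ∎

*Proof of Theorem 3.1.* In both items $\tau n\ge8m$. Thus $\ell\ge\tau n/(16m)$ and $\eta\le\exp(-\tau^2n/(512m^2))$. This gives $\eta\le\rho\delta/(12m)$ in item 1 and $\eta\le\delta/(4m)$ in item 2.

**Termination:** We have $j_m+\ell<(\alpha-\tau/4)n+1\le\alpha n$, so every region used is nonempty. The windows $[j_i-\ell,j_i+\ell]$ are consecutive and share only endpoints. Each unsafe level accounts for a change of signature along the chain of regions at these endpoints. By Theorem 2.1, fewer than $L$ of the $m$ levels are unsafe.

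**Accuracy:** By Lemma 3.4, except with probability $3m\eta$, every safe level $j_i$ yields the point $y_{j_i}$.

Suppose $y_{j_i}$ is not an $(\alpha-\tau)$-center. Fix a convex $C$ that omits it and has $D(C)>1-\alpha+\tau$. This set does not depend on the sample. For $y_{j_i}$ to lie in $V_{j_i}(\vec s)$, more than $j_i\ge(\alpha-\tau/2)n$ entries must fall outside $C$. By Hoeffding's inequality this has probability at most $e^{-\tau^2n/2}\le\eta$.

So, except with probability $4m\eta\le\delta$, the output is one of $y_{j_1},\dots,y_{j_m}$ and is an $(\alpha-\tau)$-center. This proves item 2 and the accuracy claim in item 1.

**Replicability:** Two executions start at the same index $i$, which is uniform and independent of their samples. Level $j_i$ is unsafe for at least one of them with probability at most $2L/m\le\rho/2$. By Lemma 3.4, the probability that it is safe for both while some output differs from $y_{j_i}$ is at most $6\eta\le\rho/2$. ∎

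### 3.2 Private Interior Points

Recall that $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(\vec s)\in E]\le e^{\varepsilon}\Pr[\mathcal A(\vec s\,')\in E]+\delta$ for every event $E$ and all $\vec s,\vec s\,'$ at distance one.

**Theorem 3.5 (Private Interior Point).** Let $\varepsilon,\delta\in(0,1)$. For some $n=O\big(d\,2^d(d+\log(1/\delta))/\varepsilon\big)$, there is an $(\varepsilon,\delta)$-differentially private algorithm that maps every $\vec s\in\mathcal X^n$ into $\operatorname{conv}(\vec s)$ with probability at least $1-\delta$.

*Proof.* We combine the exponential mechanism [MT07] with propose-test-release [DL09]. Set
$$\ell=\lceil4+(8/\varepsilon)\ln(2L/\delta)\rceil,\qquad n=2L\ell(d+1)+1 .$$
For $i\in[L]$, let $f_i(\vec s)=\pi(V_{(2i-1)\ell}(\vec s))$. By Lemma 3.2, all regions up to level $2L\ell$ are nonempty, and $f_i(\vec s)\in\operatorname{conv}(\vec s)$. Let $q_i(\vec s)$ be the distance from $\vec s$ to the nearest sample with a different value of $f_i$, capped at $\ell$.

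The algorithm draws $i$ with probability proportional to $e^{\varepsilon q_i(\vec s)/4}$. It returns $f_i(\vec s)$ if $q_i(\vec s)+\operatorname{Lap}(2/\varepsilon)>\ell/4$, and a fixed default point otherwise.

**Privacy:** Consider two samples at distance one. If $f_i$ agrees on them, their values of $q_i$ differ by at most $1$. If it does not, both values equal $1$. So the choice of $i$ is $(\varepsilon/2,0)$-private.

Now fix $i$. In the first case, the output is the same function of an $(\varepsilon/2,0)$-private test for both samples. In the second case, each sample produces the default point except with probability $\frac12e^{-\varepsilon(\ell/4-1)/2}\le\delta$. Composition gives $(\varepsilon,\delta)$-privacy.

**Accuracy:** One of the $L$ levels is safe, and it has $q_i=\ell$ by Lemma 3.3. An index with $q_i\le\ell/2$ is therefore drawn with probability at most $Le^{-\varepsilon\ell/8}$. Any other index fails the test with probability at most $\frac12e^{-\varepsilon\ell/8}$. The sum is at most $\delta$. ∎

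Since $n$ is logarithmic in $1/\delta$, a sufficiently small $\delta$ satisfies $\delta\le1/(50n^2)$. This gives item 4 of Theorem 1.4.

## 4 Black-Box Replicability and Learning

### 4.1 Problems with Convex Sets of Answers

Let $\mathcal X$ have finite cutting number, and let $\alpha,\tau,n$ be as in Theorem 3.1(1).

**Corollary 4.1 (Black-Box Replicability).** Consider a statistical problem whose correct answers, for each input distribution, form a convex subset of $\mathcal X$. Suppose an algorithm $\mathcal B$ solves it with probability greater than $1-\alpha+\tau$. Then $n$ independent runs of $\mathcal B$, followed by $\mathtt{rCenter}$, solve it $\rho$-replicably with probability at least $1-\delta$.

*Proof.* Every $(\alpha-\tau)$-center of the output distribution of $\mathcal B$ is correct. If two executions use independent coins for their runs of $\mathcal B$, they give independent samples to $\mathtt{rCenter}$, and Theorem 3.1 applies. Sharing those coins as well cannot decrease the probability of agreement [ILPS22, Appendix A]. ∎

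Conversely, consider any such transformation that sees only the outputs of $\mathcal B$. It must find interior points, since the set of correct answers could be $\operatorname{conv}(\operatorname{supp}D)$, where $D$ is the output distribution. By Theorem 1.4, it exists only when the cutting number is finite.

When $\mathcal B$ is rarely correct, we can still replicably produce a bounded list that contains a correct answer.

**Corollary 4.2 (Replicable Weak Nets).** For all $\epsilon,\rho>0$ there is a $\rho$-replicable algorithm that, with probability at least $1-\rho$, returns a finite set meeting every convex $C$ with $D(C)\ge\epsilon$. The size of this set is bounded in terms of $d$ and $\epsilon$, and the sample size in terms of $d$, $\epsilon$ and $\rho$.

*Proof.* Let $\mathcal A$ be the algorithm of Theorem 3.1(2), with $\alpha=1/(d+1)$, $\tau=\alpha/2$ and $\delta=1/2$. Let $n_0$ be its sample size.

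Suppose $D(C)\ge\epsilon$. With probability at least $\epsilon^{n_0}$, the whole sample lies in $C$. Conditioned on this event, $\mathcal A$ returns some fixed center of $D(\cdot\mid C)$ with probability at least $1/(2L)$. That center lies in $C$, and it has mass at least $v=\epsilon^{n_0}/(2L)$ in the output distribution of $\mathcal A$.

Apply the heavy-hitters algorithm of [ILPS22, Section 3] to this output distribution. It is $\rho$-replicable and uses $\operatorname{poly}(1/v,1/\rho)$ samples. With probability $1-\rho$, it returns every element of mass at least $v$ and no element of mass below $v/2$. ∎

### 4.2 From Proper Online Learning to Replicable Learning

Let $\mathcal H$ be a countable class, and let $\operatorname{loss}:\mathcal H\times\mathcal Z\to\{0,1\}$ be measurable. A sequence of examples is *realizable* if some $h\in\mathcal H$ has loss zero on all of them. A distribution $P$ is realizable if some $h$ has $\operatorname{err}_P(h):=\mathbb E_{z\sim P}\operatorname{loss}(h,z)=0$.

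A *proper online learner* chooses $h_t\in\mathcal H$ before seeing $z_t$. It has *mistake bound* $d$ if its total loss on every realizable sequence is at most $d$.

**Theorem 4.3 (Replicable and Private Learning).** Suppose $\mathcal H$ has a deterministic proper online learner with mistake bound $d\ge1$. Then there is a $\rho$-replicable algorithm that, for every realizable $P$, returns $h\in\mathcal H$ with $\operatorname{err}_P(h)\le\epsilon$ with probability at least $1-\delta$. Its sample complexity is
$$O\!\left(\frac{4^d\,d^4}{\epsilon\rho^2}\Big(d+\log\frac1{\rho\delta}\Big)\right).$$
There is also a differentially private proper learner whose sample size depends only on $d$ and the accuracy, confidence and privacy parameters.

*Proof.* Give $\mathcal H$ the convexity generated by the sets $C_z=\{h:\operatorname{loss}(h,z)=0\}$.

**Cutting number:** Suppose $\operatorname{rk}(\mathcal H)\ge d+1$, and set $V_0=\mathcal H$. When the learner plays $h_t$, choose a convex $V_t\subseteq V_{t-1}\setminus\{h_t\}$ of rank at least $d+1-t$. This nonempty set is an intersection of generators, so some $C_{z_t}\supseteq V_t$ omits $h_t$. Present $z_t$. After $d+1$ rounds the learner has made $d+1$ mistakes, and any point of $V_{d+1}$ realizes the sequence. This is a contradiction, so the cutting number is at most $d$.

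**Replicable learner:** Let $\mathcal B$ run the online learner on $T$ samples and return a uniformly chosen one of $h_1,\dots,h_T$. Let $D$ be its output distribution. Since $h_t$ is independent of $z_t$,
$$\mathbb E_{z\sim P}\,[1-D(C_z)]=\mathbb E_{h\sim D}\operatorname{err}_P(h)\le d/T .$$
If a $\frac1{2(d+1)}$-center $y$ of $D$ has loss one on $z$, then $1-D(C_z)\ge\frac1{2(d+1)}$. Markov's inequality gives $\operatorname{err}_P(y)\le2d(d+1)/T$. Take $T=\lceil2d(d+1)/\epsilon\rceil$. As in Corollary 4.1, apply $\mathtt{rCenter}$ to independent runs of $\mathcal B$, with $\alpha=1/(d+1)$ and $\tau=\alpha/2$.

**Private learner:** Run $\mathcal B$ on $n$ disjoint blocks and apply Theorem 3.5 to the results. One example affects only one result, so the algorithm is private. A point in the convex hull of the results has loss zero wherever they all do. Its error is thus at most the sum of their errors, which has expectation at most $nd/T$. Taking $T$ large enough and applying Markov's inequality completes the proof. ∎

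## 5 Cutting-Number Lower Bound

We now show that every large cutting number hides a long line.

**Theorem 5.1 (Interior Point Lower Bound).** Suppose a space has an algorithm on $n$ samples as in item 3 or item 4 of Theorem 1.4. Then its cutting number $d$ is finite, and $n=\Omega(\log^*d)$.

*Proof.* Choose $N$, a tower of twos of height $O(n)$, so large that the line $[N]$ has no corresponding $n$-sample algorithm with success probability $0.89$. In the replicable case this is possible by Lemma 5.4. In the private case it is possible by [BNSV15]: for fixed $\varepsilon<1/4$, an $(\varepsilon,1/(50n^2))$-private algorithm that returns a point between the least and greatest of its $n$ inputs with probability $3/4$ requires $n=\Omega(\log^*N)$.

By Lemma 5.2, every distribution has a $1/(20n^2)$-center. Lemma 5.3 then gives $d<N\lceil20n^2\ln(100N^n)\rceil$, so $\log^*d=O(n)$. ∎

**Lemma 5.2 (Stability Implies Centers).** Under the hypothesis of Theorem 5.1, every distribution has an $\alpha$-center for $\alpha=1/(20n^2)$.

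*Proof.* Let $\mathcal A$ be the algorithm, and suppose $D$ has no $\alpha$-center. For each $y$, fix a convex $C_y$ that omits $y$ and has $D(C_y)>1-\alpha$. If $y$ lies in the convex hull of a sample, some entry of that sample lies outside $C_y$.

**Replicable case:** Draw $\vec t\sim D^{M}$, where $M=10n^2$. Run $\mathcal A$ on $n$ entries of $\vec t$ chosen uniformly with replacement. The output lies in $\operatorname{conv}(\vec t)$ with probability at least $0.9$. The chosen indices are distinct with probability at least $0.95$. By symmetry,
$$\Pr[\mathcal A(t_1,\dots,t_n;r)\in\operatorname{conv}(\vec t)]\ge0.85 .$$
Let $y=\mathcal A(\vec s;r)$ for an independent $\vec s\sim D^n$. Replicability gives $\Pr[y\in\operatorname{conv}(\vec t)]\ge0.75$. But $y$ is independent of $\vec t$, so this probability is at most $M\alpha=1/2$.

**Private case:** Draw $\vec s\sim D^n$. Replacing $s_i$ in the input by a fresh sample makes the output independent of $s_i$. Privacy therefore gives
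$$\Pr[s_i\notin C_{\mathcal A(\vec s)}]\le e^{1/5}\alpha+1/(50n^2).$$
Summing over $i$ shows that $\mathcal A(\vec s)\in\operatorname{conv}(\vec s)$ with probability less than $0.1$, again a contradiction. ∎

**Lemma 5.3 (Reduction from the Line).** Suppose every distribution has an $\alpha$-center. Let $b=\lceil\alpha^{-1}\ln(100N^n)\rceil$, and suppose $\operatorname{rk}(\mathcal X)\ge Nb$. Then an $n$-sample interior point algorithm $\mathcal A$ for $\mathcal X$ yields one for $[N]$. The replicability and privacy parameters are unchanged, and the success probability drops by at most $0.01$.

*Proof.*

**One cut:** Let $\mu$ be a distribution, and let $\operatorname{rk}(V)\ge k+1$. We claim that some convex $U\subseteq V$ has rank at least $k$ and $\mu(U)\le(1-\alpha)\mu(V)$. If $\mu(V)=0$, take $U=V$. Otherwise let $y$ be an $\alpha$-center of $\mu(\cdot\mid V)$, and take a convex $U\subseteq V\setminus\{y\}$ of rank at least $k$. Since $U$ omits $y$, its conditional mass is at most $1-\alpha$.

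**A chain that avoids the algorithm:** We construct convex sets $W_1\supseteq\dots\supseteq W_{N+1}$ with $\operatorname{rk}(W_j)\ge(N+1-j)b$, and points $x_j\in W_j$ for $j\le N$. Start with $W_1=\mathcal X$.

Given $W_j$, choose any $x_j\in W_j$. Let $\mu_j$ be the distribution of $\mathcal A(x_{i_1},\dots,x_{i_n})$ for uniform $(i_1,\dots,i_n)\in[j]^n$. Applying $b$ cuts gives $W_{j+1}$ with $\mu_j(W_{j+1})\le e^{-\alpha b}\le1/(100N^n)$. Hence
$$\Pr[\mathcal A(x_{i_1},\dots,x_{i_n})\in W_{j+1}]\le0.01\qquad\text{for all }i_1,\dots,i_n\le j .\tag{1}$$

**Decoding:** Define
$$\mathcal B(i_1,\dots,i_n)=\max\{j\le N:\mathcal A(x_{i_1},\dots,x_{i_n})\in W_j\}.$$
This relabels the inputs one at a time and post-processes the output, so it preserves replicability and privacy.

Let $a$ and $c$ be the least and greatest elements of the support of the input distribution, or of the input itself in the private case. Every relabeled input lies in the convex set $W_a$. So $\mathcal B\ge a$ whenever $\mathcal A$ succeeds. By (1), $\mathcal B\le c$ except with probability $0.01$. ∎

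For completeness, we prove the replicable lower bound on the line directly, by the method of [ALMM19].

**Lemma 5.4 (Lower Bound on the Line).** A $1/10$-replicable algorithm $\mathcal B$ that finds interior points on $[N]$ with probability at least $0.89$ needs $n=\Omega(\log^*N)$ samples.

*Proof.* We may assume that $\mathcal B$ first shuffles its input. Its output distribution on distinct inputs then depends only on their set. Color each set $Z=\{z_0<\dots<z_n\}$ by the vector
$$\Big(\big\lfloor100n\cdot\Pr[\mathcal B(Z\setminus\{z_i\})\ge z_i]\big\rfloor\Big)_{i=0}^n .$$
There are at most $(100n+1)^{n+1}$ colors. Put $M=100n^2$. By the Erdős–Rado bound [ER52], if $N$ exceeds a tower of height $O(n)$, there is a monochromatic set $H=\{w_0<\dots<w_{2M}\}$. We derive a contradiction from this.

There are numbers $p_0,\dots,p_n$ such that
$$p_i\le\Pr[\mathcal B(S)\ge z]<p_i+\tfrac1{100n}$$
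whenever $S\cup\{z\}$ is an $(n+1)$-subset of $H$ and exactly $i$ points of $S$ lie below $z$.

Let $D$ be uniform on $w_1,w_3,\dots,w_{2M-1}$. Assign to $w_{2k-1}$ the *bin* $[w_{2k-2},w_{2k})$. These bins are disjoint. A sample from $D$ has distinct entries with probability at least $0.995$. The output lies in $[w_0,w_{2M})$ with probability at least $0.89$, so $p_0-p_n\ge0.87$.

On a sample with distinct entries, the output lies in the bin of the $i$th smallest entry with probability at least $p_{i-1}-p_i-1/(100n)$. These bounds sum to at least $0.86$. Overall, then, the output lies in the bin of one of its own inputs with probability at least $0.85$.

By replicability, the output on an independent sample lies in one of those same bins with probability at least $0.75$. That output is independent of the first sample, so the probability is at most $n/M\le0.01$. This is the desired contradiction. ∎

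**Remark 5.5.** Let $|\mathcal X|=d+1$, and let every subset be convex. The cutting number is $d$, and the uniform distribution has no $\alpha$-center for $\alpha>1/(d+1)$. Lemma 5.2 gives $n=\Omega(\sqrt d)$. So the worst case over spaces of cutting number $d$ grows at least polynomially in $d$.
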